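\documentclass[10pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\Aff}{\mathbb A}
\newcommand{\M}{\mathcal M}
\newcommand{\LL}{\mathcal L}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The algebraic degree of the limiting distribution of non-intersecting Brownian motions at low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
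\maketitle

\begin{abstract}
Delvaux and Kuijlaars showed that, at low temperature, the limiting distribution of non-intersecting Brownian motions with $p$ starting and $q$ ending positions solves a vector equilibrium problem on a bipartite graph, provided that this graph is connected. For $p=1$ the equilibrium problem can be replaced by Pastur's explicit equation. We show that no such improvement is possible for $p,q\geq2$. For generic positions and transition numbers, the variance of their limiting distribution and the natural coefficients of its spectral curve are algebraic functions of the temperature of degree exactly
\[
D(p,q)=p^{q-2}q^{p-2}\sum_{j\geq0}(p+q-1-j)\,j!\binom{p-1}{j}\binom{q-1}{j}\Big(\frac1p+\frac1q\Big)^j,
\]
with the full symmetric group as Galois group. The endpoints of the support have degree $2(p+q-1)D(p,q)$. None of these functions can be expressed by radicals or quadratures. The proof counts rational curves with prescribed behavior at infinity by following their degenerations.
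\end{abstract}

\section{Introduction}

This paper is about how explicitly one can know the large $n$ limit of $n$ non-intersecting Brownian motions with $p$ starting points and $q$ ending points. For $p=q=1$ the limiting distribution at an intermediate time is a semicircle law. For $p=1$ and any $q$ it is obtained from Pastur's equation, an algebraic equation whose coefficients are read off from the ending points and their weights \cite{BK,Ora,Pastur}.

For $p,q\geq2$ the corresponding equation, the spectral curve, was found in special cases with $p=q=2$ in \cite{DKV,DK1}. Delvaux and Kuijlaars \cite{DK} then treated general $p$ and $q$ at low temperature. They characterized the limit by a vector equilibrium problem on the edges of a tree, and they attached a Riemann surface of genus zero to its solution. Their description is implicit: it gives neither the equation of the surface nor the endpoints of the support.

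The more general descriptions are implicit as well. For arbitrary boundary data the limit solves Matytsin's variational problem for the Harish-Chandra--Itzykson--Zuber (HCIZ) integral \cite{BGH,Gui,GZ,Mat}. Huang \cite[Remark 3.5]{Huang} describes an associated Riemann surface by residue conditions and notes the difficulty of writing it down. See \cite[Section 6]{EO} for the algebro-geometric point of view, \cite{BBMP} for a solvable case and a low temperature expansion, and \cite{MM} for a recent numerical method.

Our goal is to show that the implicit form of the result of \cite{DK} cannot be avoided. We determine the exact algebraic degree of the solution of the equilibrium problem, for generic parameters and all $p,q\geq2$, and we prove that its Galois group is as large as possible. The degree is $5$ for $p=q=2$, it is $165$ for $p=q=3$, and it is $15232$ for $p=q=4$. It always exceeds the number $p^{q-1}q^{p-1}$ of spanning trees of the complete bipartite graph. Indeed, the paths select one spanning tree, but every spanning tree gives an algebraic conjugate of the same curve. We know of no earlier lower bound of this kind for the model.

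\section{Statement of results}

\subsection{Assumptions}

Fix $p,q\geq2$, starting points $a_1>\dots>a_p$, ending points $b_1>\dots>b_q$, and a time $t\in(0,1)$. Consider $n$ Brownian paths with variance parameter $T/n$ that do not intersect in the time interval $(0,1)$. Suppose that the fraction of paths going from $a_k$ to $b_l$ tends to $t_{k,l}$. Let $G$ be the bipartite graph with an edge $(a_k,b_l)$ whenever the transition number $t_{k,l}$ is positive. As in \cite{DK}, \emph{we assume that $G$ is connected}. It is then a spanning tree of the complete bipartite graph $K_{p,q}$, with edges $(a_{k(i)},b_{l(i)})$, $i=1,\dots,p+q-1$.

The equilibrium problem of \cite{DK} is to minimize
\[
\sum_{i,j}a_{i,j}\iint\log\frac1{|x-y|}\,d\mu_i(x)\,d\mu_j(y)+\sum_i\int\frac{\big(x-(1-t)a_{k(i)}-tb_{l(i)}\big)^2}{2Tt(1-t)}\,d\mu_i(x)
\]
over positive measures $\mu_i$ on $\mathbb R$ of mass $t_{k(i),l(i)}$. Here $a_{i,j}$ is $1$ for equal edges, $1/2$ for adjacent edges, and $0$ otherwise.

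We use the following results \cite[Theorems 2.4, 2.10, 4.2 and Section 4.2]{DK}. There is a $T^*>0$ such that for $0<T<T^*$ the minimizers $\mu_i$ are supported on disjoint intervals $[\alpha_i,\beta_i]$, and $\mu=\sum_i\mu_i$ is the limiting mean distribution of the paths at time $t$. With $F_i(z)=\int(z-x)^{-1}d\mu_i(x)$, the functions
\begin{equation}\label{xi}
\xi_k(z)=\frac{z-a_k}{Tt}-\sum_{i:\,k(i)=k}F_i(z),\qquad
\xi_{p+l}(z)=-\frac{z-b_l}{T(1-t)}+\sum_{i:\,l(i)=l}F_i(z)
\end{equation}
are the branches of a meromorphic function $\xi$ on a $(p+q)$-sheeted Riemann surface $\mathcal R$ of genus zero, with poles only above $z=\infty$. (In \cite[Section 4]{DK} the masses depend on $n$, but the proof of this statement uses only the variational conditions.)

\subsection{The spectral curve}

Put
\begin{equation}\label{XY}
X=z-Tt\,\xi,\qquad Y=z+T(1-t)\,\xi,\qquad r_k=T\sum_lt_{k,l},\qquad s_l=T\sum_kt_{k,l},
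\end{equation}
so that $z=(1-t)X+tY$.

\begin{proposition}\label{prop:curve}
For $0<T<T^*$ there is a unique $p\times q$ matrix $\gamma=\gamma(T)$ such that
\begin{equation}\label{pastur}
\sum_{k,l}\frac{\gamma_{k,l}}{(X-a_k)(Y-b_l)}=1\qquad\text{on }\mathcal R.
\end{equation}
It has row sums $r_k$ and column sums $s_l$. With $\kappa=\sum_{k,l}\gamma_{k,l}a_kb_l$ we have
\begin{align}
T\int x\,d\mu&=(1-t)\sum_kr_ka_k+t\sum_ls_lb_l,\label{m1}\\
T\int x^2\,d\mu&=(1-t)^2\sum_kr_ka_k^2+t^2\sum_ls_lb_l^2+t(1-t)(T^2+2\kappa).\label{m2}
\end{align}
\end{proposition}

If $p$ were $1$, the column sums would determine $\gamma$, and \eqref{pastur} would be Pastur's equation. For $p,q\geq2$ there remain
\[
g=(p-1)(q-1)
\]
unknown coefficients. An explicit analogue of Pastur's equation amounts to a formula for them.

\subsection{Degree and Galois group}

Define
\begin{equation}\label{D}
D(p,q)=p^{q-2}q^{p-2}\sum_{j=0}^{\min(p,q)-1}(p+q-1-j)\,j!\binom{p-1}{j}\binom{q-1}{j}\Big(\frac1p+\frac1q\Big)^j.
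\end{equation}
The terms $j=0,1$ already give $D(p,q)>p^{q-1}q^{p-1}$, so $D(p,q)\geq5$. The first values are
\[
\begin{array}{c|cccccc}
(p,q)&(2,2)&(2,3)&(2,4)&(3,3)&(3,4)&(4,4)\\ \hline
D(p,q)&5&18&56&165&1140&15232
\end{array}
\]

A statement holds for \emph{generic parameters} if, for given $G$ and $t$, it holds for all $(a,b,(t_{k,l}))$ outside a proper algebraic subset. A function of $T\in(0,T^*)$ has \emph{degree $d$ and Galois group $\Gamma$} if it satisfies an irreducible polynomial equation of degree $d$ over $\C(T)$ with Galois group $\Gamma$. The coefficients of this equation may depend on the other parameters in any way.

\begin{theorem}\label{thm:main}
Let $p,q\geq2$, let $G$ be connected, and let $t\in(0,1)$. For generic parameters the following holds on $0<T<T^*$.
\begin{enumerate}
\item[\rm(a)] Each $\gamma_{k,l}$, the sum $\kappa$, and the variance of $\mu$ have degree $D(p,q)$, and their Galois group is the symmetric group $S_{D(p,q)}$.
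\item[\rm(b)] Each endpoint $\alpha_i$, $\beta_i$ has degree $2(p+q-1)D(p,q)$, and its Galois group has $S_{D(p,q)}$ as a quotient.
\end{enumerate}
\end{theorem}

The degree comes from an enumerative result. We call a curve \emph{rational} if it is irreducible and has geometric genus zero.

\begin{theorem}\label{thm:count}
Let $p,q\geq2$. For all complex $(a,b,r,s)$ with $\sum r_k=\sum s_l$ outside a proper algebraic subset, exactly $D(p,q)$ matrices $\gamma$ with row sums $r_k$ and column sums $s_l$ make \eqref{pastur} a rational curve.
\end{theorem}

A function is \emph{representable by quadratures} if it is built from constants and the variable by arithmetic operations, differentiation, integration and exponentiation. This includes all expressions by radicals and logarithms. Let $\mathsf A_n$ and $\mathsf B_n$ be the diagonal matrices of the starting and ending positions of the $n$ paths, and let
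\[
I(\theta)=\lim_{n\to\infty}I_n(\theta),\qquad I_n(\theta)=\frac1{n^2}\log\int_{U(n)}e^{n\theta\Tr(\mathsf A_nU\mathsf B_nU^*)}\,dU
\]
be the HCIZ free energy. The limit exists by \cite{GZ}, see also \cite[Section 2]{BGH}.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm:main}, and for generic parameters, the following holds.
\begin{enumerate}
\item[\rm(a)] None of the functions in Theorem \ref{thm:main} is representable by quadratures on any subinterval of $(0,T^*)$. The same is true of $I(1/T)$.
\item[\rm(b)] If the $a_k$, $b_l$, $t_{k,l}$ and $t$ are rational, then for infinitely many integers $M>1/T^*$ the variance of $\mu$ at $T=1/M$ is an algebraic number of degree $D(p,q)$ with Galois group $S_{D(p,q)}$ over $\Q$.
\end{enumerate}
\end{corollary}

Some genericity assumption is necessary, as we will see next. We do not determine the exceptional set.

\subsection{Special case: two starting and two ending points}

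Let $p=q=2$ and $a_1=b_1=1$, $a_2=b_2=-1$. Put $r_-=r_1-r_2$ and $s_-=s_1-s_2$. Then \eqref{pastur} is the curve
\[
(x^2-1)(y^2-1)-Txy-s_-x-r_-y=\kappa .
\]
It is rational, has arithmetic genus one, and is smooth at infinity in $\PP^1\times\PP^1$. So it has exactly one singular point $(x,y)$. With $\zeta=xy-T/2$, this point satisfies $2\zeta y-2x=s_-$ and $2\zeta x-2y=r_-$. Eliminating $x$ and $y$ gives the quintic equation
\begin{equation}\label{quintic}
2(2\zeta+T)(\zeta^2-1)^2=(s_-+r_-\zeta)(r_-+s_-\zeta).
\end{equation}
If $r_-=\pm s_-$, a factor $(\zeta\pm1)^2$ splits off and a cubic remains. This happens for the symmetric weights of \cite{DKV} and for Example~1 of \cite{DK}. If $r_-\neq\pm s_-$, then $\zeta^2\neq1$, so $x$, $y$ and $\kappa$ are rational in $\zeta$. Conversely $\zeta$ is rational in $\kappa$, because the singular point is unique.

\begin{example}
Take the transition numbers $\left(\begin{smallmatrix}1/4&0\\1/4&1/2\end{smallmatrix}\right)$, a rational $t$, and $T=1/M<T^*$ with $M\equiv1\pmod{15}$. Then \eqref{quintic} reads $8(2\zeta+T)(\zeta^2-1)^2-T^2\zeta=0$. Modulo $5$ the left-hand side is $\zeta^5+3\zeta^4+3\zeta^3+4\zeta^2+3$, which is irreducible. Modulo $3$ it has the irreducible factors $\zeta^2+2\zeta+2$ and $\zeta^3+2\zeta+1$. Hence the Galois group contains a $5$-cycle and a transposition, and so it is $S_5$. By \eqref{m1} and \eqref{m2}, the variance of $\mu$ is not expressible by radicals over $\Q$.
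\end{example}

\subsection{About the proofs}

Counting rational curves by recording where they break into two pieces is the method of Kontsevich \cite{KM}, see also \cite{CH}. Here we apply it to the norm of an explicit function $\Pi$, defined in \eqref{Pi}. Two points are specific to our problem. We have to show that no curve escapes to infinity. We also meet one kind of degeneration that is not a product of smaller curves, and $\Pi$ is designed to have neither a zero nor a pole there.

The plan for the Galois group, transitivity together with a transposition, is that of Harris \cite{Harris}. We find the transposition by the argument that proves biduality of projective varieties. Lemma \ref{lem:severi} is a version of Severi's classical independence of nodes.

The system \eqref{AB} behind formula \eqref{D} was guessed from the generating function of Hausel, Mereb and Wong for wild character varieties \cite{HMW}, see also \cite{DDP}, through the Yau--Zaslow principle that an Euler characteristic counts rational curves \cite{Bea}. The proofs do not use this connection.

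\subsection{Outline of the rest of the paper}

Section \ref{sec:curves} sets up the spaces of curves and proves Proposition \ref{prop:curve}. Section \ref{sec:deg} describes the degenerations. Theorem \ref{thm:count} is proved in Section \ref{sec:count}, and Theorem \ref{thm:main} and Corollary \ref{cor} in Section \ref{sec:galois}.

\section{Properties of the spectral curves}\label{sec:curves}

From now on the parameters are complex, and \emph{general} means outside a proper algebraic subset. In Sections \ref{sub:eq} and \ref{sub:par} we allow any nonnegative integers $(p,q)\neq(0,0)$, since small values occur for components.

\subsection{Equations}\label{sub:eq}

Let $\Aff=\Aff_{p,q}$ be the vector space of \emph{data} $\Theta=(a,b,r,s)$ with $\sum r_k=\sum s_l$. It has dimension $2(p+q)-1$. Its \emph{collision walls} are the hyperplanes $a_k=a_{k'}$ and $b_l=b_{l'}$. Its \emph{resonance walls} are the hyperplanes
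\[
R_{I,J}:=\sum_{k\in I}r_k-\sum_{l\in J}s_l=0,
\]
where $I\subset\{1,\dots,p\}$ and $J\subset\{1,\dots,q\}$ are not both empty and not both full. Two pairs $(I,J)$ give the same wall only if they are equal or complementary. Let $\U$ be the complement of all walls.

Put $P_*=\prod_k(x-a_k)\prod_l(y-b_l)$. Let $\LL(\Theta)$ be the set of polynomials $P$ of bidegree at most $(p,q)$ in $(x,y)$ such that
\begin{equation}\label{L}
\frac P{P_*}=1-\frac1y\sum_k\frac{r_k}{x-a_k}+O(y^{-2}),\qquad
\frac P{P_*}=1-\frac1x\sum_l\frac{s_l}{y-b_l}+O(x^{-2})
\end{equation}
as $y\to\infty$ and $x\to\infty$, respectively. It contains
\[
P_\gamma=P_*\cdot\Big(1-\sum_{k,l}\frac{\gamma_{k,l}}{(x-a_k)(y-b_l)}\Big)
\]
for every $\gamma$ with row sums $r_k$ and column sums $s_l$. Since \eqref{L} fixes exactly the coefficients of $x^iy^j$ with $i\geq p-1$ or $j\geq q-1$, we have $\LL(\Theta)=P_\gamma+\mathcal Q$, where $\mathcal Q$ is the space of polynomials of bidegree at most $(p-2,q-2)$. Here $\gamma$ may be chosen linear in $(r,s)$. The conditions \eqref{L} are multiplicative: if $P_j\in\LL(\Theta_j)$ for $j=1,2$, then $P_1P_2$ satisfies \eqref{L} for the union of the two sets of data.

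We identify $P\in\LL(\Theta)$ with its curve in $\PP^1\times\PP^1$. This curve has arithmetic genus $g$ and avoids $(\infty,\infty)$. It meets the two lines at infinity in the points $(a_k,\infty)$ and $(\infty,b_l)$, counted with multiplicity. Where the multiplicity is one, the curve is smooth and is given by
\begin{equation}\label{local}
x=a_k+r_k/y+O(y^{-2}),\qquad\text{respectively}\qquad y=b_l+s_l/x+O(x^{-2}).
\end{equation}
There $y\,dx$ has residue $r_k$, respectively $-s_l$. Every component meets the lines at infinity. By the residue theorem on its normalization,
\begin{equation}\label{res}
\text{a component with only such simple points at infinity, labeled by $I,J$, forces }R_{I,J}=0.
\end{equation}
In particular, \emph{for $\Theta\in\U$ all curves in $\LL(\Theta)$ are irreducible}.

\subsection{Parametrizations}\label{sub:par}

Let $\M=\M_{p,q}$ be the space of pairs of rational functions
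\[
X(w)=x_0+\sum_{l=1}^q\frac{c_l}{w-v_l},\qquad Y(w)=y_0+\sum_{k=1}^p\frac{d_k}{w-u_k},
\]
with $p+q$ distinct labeled poles and nonzero $c_l$, $d_k$, modulo M\"obius transformations of $w$. If $p,q\geq1$ and $p+q\geq3$, fixing three poles shows that $\M$ is a smooth irreducible affine variety over $\Q$ of dimension $2(p+q)-1$. Define $\Phi:\M\to\Aff$ by
\[
a_k=X(u_k),\qquad b_l=Y(v_l),\qquad r_k=\Res_{u_k}Y\,dX,\qquad s_l=\Res_{v_l}X\,dY.
\]

\begin{lemma}\label{lem:bij}
Suppose that the $a_k$ are distinct and the $b_l$ are distinct. Then each $(X,Y)\in\Phi^{-1}(\Theta)$ maps the sphere birationally onto a curve $P_\gamma\in\LL(\Theta)$, with a unique $\gamma$. This is a bijection from $\Phi^{-1}(\Theta)$ to the set of rational curves in $\LL(\Theta)$.
\end{lemma}

\begin{proof}
Each point at infinity of the image has a single unramified preimage, so the map is birational and the image has bidegree $(p,q)$. It avoids $(\infty,\infty)$, so its equation $P$ can be normalized to contain $x^py^q$ with coefficient $1$. Its points at infinity show that $P-P_*$ has bidegree at most $(p-1,q-1)$. By partial fractions $P=P_\gamma$ for a unique $\gamma$, and \eqref{local} identifies the row and column sums. The inverse map is normalization.
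\end{proof}

Let $N(p,q)$ be the number of rational curves in $\LL(\Theta)$ for general $\Theta$. If $\min(p,q)\leq1$, then $\LL(\Theta)$ is a single curve, and
\begin{equation}\label{init}
N(1,q)=N(p,1)=1\quad(p,q\geq0),\qquad N(p,0)=N(0,q)=0\quad(p,q\geq2).
\end{equation}
The types $(1,0)$ and $(0,1)$ are the lines $x=a_1$ and $y=b_1$.

\subsection{Proof of Proposition \ref{prop:curve}}

Let $u_k$ and $v_l$ be the points at infinity on the sheets $k$ and $p+l$ of $\mathcal R$. By \eqref{xi} and \eqref{XY},
\begin{equation}\label{sheets}
X=a_k+Tt\sum_{i:\,k(i)=k}F_i\ \text{ on sheet }k,\qquad Y=b_l+T(1-t)\sum_{i:\,l(i)=l}F_i\ \text{ on sheet }p+l.
\end{equation}
Since $z=(1-t)X+tY$, the pair $(X,Y)$ is a point of $\M$ with data $(a,b,r,s)$. Lemma \ref{lem:bij} gives \eqref{pastur}. Expanding \eqref{sheets} at infinity, we find
\[
(j+1)\,Tt\int x^j\,d\mu=\sum_k\Res_{u_k}\big((1-t)X+tY\big)^{j+1}dX .
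\]
We have $\Res_{u_k}X^jY\,dX=r_ka_k^j$. The residue theorem and an integration by parts give $\sum_k\Res_{u_k}Y^{j+1}dX=(j+1)\sum_ls_lb_l^j$. This proves \eqref{m1}. Near $u_k$, equation \eqref{pastur} gives
\[
Y=\frac{r_k}{X-a_k}+\sum_{k'\neq k}\frac{r_{k'}}{a_k-a_{k'}}+\frac1{r_k}\sum_l\gamma_{k,l}b_l+O(X-a_k).
\]
Hence $\sum_k\Res_{u_k}XY^2dX=(\sum_kr_k)^2+2\kappa=T^2+2\kappa$, and \eqref{m2} follows. \qed

\subsection{The differential of $\Phi$}

Let $p,q\geq2$. A tangent vector at $m=(X,Y)\in\M$ is a pair $(\delta X,\delta Y)$ of rational functions with at most double poles at the $v_l$ and at the $u_k$, respectively. It is taken modulo the pairs $(\chi X,\chi Y)$, where $\chi$ is a holomorphic vector field on the sphere. Put
\[
\omega=\delta Y\,dX-\delta X\,dY .
\]
This differential is not changed by a local reparametrization. So we may compute it near $u_k$ at fixed $Y$, and near $v_l$ at fixed $X$. Then \eqref{local} gives its principal parts, and
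\begin{equation}\label{omega}
\frac{\omega}{dw}=\sum_k\Big(\frac{d_k\,\delta a_k}{(w-u_k)^2}+\frac{\delta r_k}{w-u_k}\Big)-\sum_l\Big(\frac{c_l\,\delta b_l}{(w-v_l)^2}+\frac{\delta s_l}{w-v_l}\Big).
\end{equation}
The right-hand side identifies $\Aff$ with the space of differentials having at most double poles at the $u_k$, $v_l$. In this way $d\Phi$ becomes the map $(\delta X,\delta Y)\mapsto\omega$. If $w_0$ is not a pole, let $H(m,w_0)\subset\Aff$ be the hyperplane of those $\delta\Theta$ for which the differential \eqref{omega} vanishes at $w_0$.

\begin{lemma}\label{lem:dual}
The data $\Phi(m)$ and the hyperplane $H(m,w_0)$ determine the pair $(m,w_0)$.
\end{lemma}

\begin{proof}
Put $w_0=\infty$. Then the hyperplane is $\sum_k(d_k\delta a_k+u_k\delta r_k)=\sum_l(c_l\delta b_l+v_l\delta s_l)$. It determines $(d,c,u,v)$ up to a common factor and a common shift of $u$ and $v$, that is, up to an affine change of $w$. The values $a_1$ and $b_1$ then fix $x_0$ and $y_0$.
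\end{proof}

\begin{lemma}\label{lem:cusp}
The critical set $\mathcal C$ of $\Phi$ consists of those $m$ for which $dX$ and $dY$ have a common zero $w_0$. It is an irreducible hypersurface. At a general point of $\mathcal C$, the image of $d\Phi$ is $H(m,w_0)$ and the Jacobian determinant vanishes to first order.
\end{lemma}

\begin{proof}
We have $\omega=0$ if and only if $(\delta X,\delta Y)=(\chi X,\chi Y)$ for a meromorphic vector field $\chi$ whose poles are bounded by the divisor of common zeros of $dX$ and $dY$. So $\dim\ker d\Phi$ is the degree of that divisor.

A common zero at $w_0=\infty$ means $\sum c_l=\sum d_k=0$. Hence $\mathcal C$ is irreducible and nonempty. At a general point of $\mathcal C$ both zeros at $w_0$ are simple, and there is no other common zero, as one sees by replacing $Y(w)$ with $Y(w+h)$. Thus $d\Phi$ has corank one. Its image is contained in $H(m,w_0)$ and so equals it.

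Now take $w_0$ finite. The kernel is spanned by $(X',Y')/(w-w_0)$. Move the base point to $(X+\eps/(w-v_1),Y)$. There the same vector is mapped to
\[
\omega=-\eps\,\frac{Y'(w)\,dw}{(w-w_0)(w-v_1)^2},
\]
and $\omega/\eps$ does not vanish at $w_0$. So the determinant has a simple zero at $\eps=0$.
\end{proof}

It follows that $\Phi$ is dominant, of finite degree $N(p,q)$. All points above a general $\Theta$ are then general points of $\M$.

\subsection{Nodes and spanning trees}

\begin{lemma}\label{lem:nodal}
For general $\Theta$, the rational curves in $\LL(\Theta)$ have only nodes as singularities, and these lie in $\C^2$.
\end{lemma}

\begin{proof}
The curves are smooth at infinity, and smooth everywhere if $\min(p,q)\leq1$. Let $p,q\geq2$. A general $(X,Y)$ is an immersion by Lemma \ref{lem:cusp}. For fixed poles, $X$ and $Y$ range over open subsets of linear spaces whose members take arbitrary values at any three other points. A triple point imposes four conditions on three points, so in general there is none. By Sard's theorem, $0$ is in general a regular value of $(X(w)-X(\tilde w),Y(w)-Y(\tilde w))$ on $w\neq\tilde w$. So the double points are transversal.
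\end{proof}

\begin{lemma}\label{lem:severi}
Let $P_0\in\LL(\Theta_0)$ be a reduced curve with only nodes. Let $\Sigma\subset\C^2$ be a set of $g$ of its nodes, such that separating the branches at $\Sigma$ leaves a tree of spheres. Then for $\Theta$ near $\Theta_0$ there is exactly one $P\in\LL(\Theta)$ near $P_0$ with a singular point near each point of $\Sigma$. It depends holomorphically on $\Theta$, and it is rational if $\Theta\in\U$.
\end{lemma}

\begin{proof}
A polynomial near $P_0$ has one critical point near each $\sigma\in\Sigma$. The derivative at $P_0$ of the critical value in the direction $Q$ is $Q(\sigma)$. Since $\dim\mathcal Q=g$, the implicit function theorem applies once we know that no nonzero $Q\in\mathcal Q$ vanishes on $\Sigma$.

Suppose that $Q\in\mathcal Q$ vanishes on $\Sigma$. The form $Q\,dx\wedge dy/P_0$ has no pole along the lines at infinity. Its residue along $P_0=0$ is a differential on the tree of spheres, with at most simple poles at the nodes of the tree and opposite residues on the two sides. On a leaf it has at most one simple pole, so it is zero. Removing leaves one at a time, we see that it is zero everywhere. Hence $P_0$ divides $Q$, and $Q=0$.

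For $\Theta\in\U$ the curve $P$ is irreducible with $g$ nodes, and therefore rational.
\end{proof}

Apply the lemma to $\Theta_0=(a,b,0,0)$ and $P_0=P_*$, with distinct $a_k$ and distinct $b_l$. This curve is a union of $p+q$ lines with intersection graph $K_{p,q}$. For any spanning tree $G'$ of $K_{p,q}$, take for $\Sigma$ the points $(a_k,b_l)$ that are not edges of $G'$. The critical value of $P_\gamma$ near $(a_k,b_l)$ is a nonzero multiple of $\gamma_{k,l}+O(|\gamma|^2)$. We obtain a solution
\begin{equation}\label{tree}
\gamma=\gamma^{G'}+O\big(|(r,s)|^2\big),
\end{equation}
where $\gamma^{G'}$ is the unique matrix supported on $G'$ with row sums $r_k$ and column sums $s_l$. Its entry at an edge is one of the nonzero forms $R_{I,J}$. The solution \eqref{tree} is a convergent power series in $(r,s)$. Its coefficients lie in $\Q(a,b)$, since the implicit function theorem computes them by rational operations.

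\begin{remark}
For small $T$ the curve of Proposition \ref{prop:curve} is the solution \eqref{tree} with $G'=G$. Indeed, the support of $\mu_i$ shrinks to $(1-t)a_{k(i)}+tb_{l(i)}$ as $T\to0$ by \cite[Lemma 3.1]{DK}. So by \eqref{sheets}, for fixed large $y$ the zeros of $P_\gamma(\cdot,y)$ are $a_k+T\sum_lt_{k,l}/(y-b_l)+o(T)$. Evaluating $P_\gamma(a_k,y)$ gives $\gamma_{k,l}=Tt_{k,l}+o(T)$. The $g$ nodes of the curve can then only lie near the non-edges of $G$. We will not need this fact.
\end{remark}

\section{Degenerations}\label{sec:deg}

Let $p,q\geq2$, and let $\Theta(\eps)$ be an algebraic arc in $\Aff$ with $\Theta(\eps)\in\U$ for small $\eps\neq0$. A \emph{branch} is a lift $m(\eps)\in\M$ of the arc, given by Puiseux series. Let $P_\eps\in\LL(\Theta(\eps))$ be its curve. We write $f\asymp h$ if $f/h$ has a finite nonzero limit as $\eps\to0$.

We use the stable reduction theorem for maps \cite[Theorem 1 and Section 4]{FP}. After passing to a root of $\eps$, the maps $(X,Y)$ extend over $\eps=0$ to a family of maps into $\PP^1\times\PP^1$. The special fiber of the source is a reduced tree of spheres, and its image, with multiplicities, is the limit of the image curves. Marked points, if there are any, extend to disjoint sections that avoid the nodes. Every contracted sphere carries at least three nodes or marked points.

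\subsection{Compactness}

\begin{lemma}\label{lem:compact}
For every branch, $P_\eps$ converges to some $P_0\in\LL(\Theta(0))$. All components of $P_0$ are rational.
\end{lemma}

\begin{proof}
Take the stable limit with the $u_k$ and $v_l$ marked, and call the new parameter $\eps$ again. Let $\nu_E$ be the order of vanishing along a sphere $E$ of the special fiber. Differentials are taken along the fibers, as meromorphic sections of the relative dualizing sheaf. Let $\nu$ be the smallest of the numbers
\[
\nu_E(X\,dY)\quad\text{with }\infty\in X(E),\qquad\qquad\nu_E(Y\,dX)\quad\text{with }\infty\in Y(E).
\]
We claim that $\nu\geq0$. If not, we may suppose by symmetry that $\nu=\nu_E(X\,dY)<0$ with $\infty\in X(E)$.

First let $X\equiv\infty$ on $E$. Then $\nu_{E'}(X\,dY)\geq\nu$ for all neighbors $E'$ of $E$. No section $u_k$ meets $E$, because $X(u_k)=a_k$ is bounded. So $\eps^{-\nu}X\,dY$ restricts to a nonzero differential on $E$ with at most simple poles, at the nodes and at the $v_l$. Each of its residues is the limit of $\eps^{-\nu}$ times a sum of residues of $X\,dY$ on the nearby fiber. These residues are the numbers $-r_k$ and $s_l$, which are bounded. Thus the differential on the sphere $E$ has no poles, which is impossible.

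Next let $X$ be nonconstant on $E$. Then $\nu_E(X)=\nu_E(dX)=0$, so $\nu_E(Y)\leq\nu_E(dY)=\nu<0$. Hence $Y\equiv\infty$ on $E$ and $\nu_E(Y\,dX)\leq\nu$. This is the previous case with $X$ and $Y$ exchanged. The claim is proved.

If some $E$ were mapped onto the line $y=\infty$, we would have $\nu_E(Y\,dX)=\nu_E(Y)<0$. So the projective limit of the $P_\eps$ does not contain this line, and its coefficient of $y^q$ is nonzero. In $P_\eps$ that coefficient is $\prod_k(x-a_k(\eps))$. Hence $P_\eps$ converges without rescaling.
\end{proof}

From now on we use stable limits without marked points. The leaves of the tree are then not contracted. So if $P_0$ is reduced with at most two components, there is no contracted sphere at all.

In particular, if $P_0$ is irreducible, then in a suitable coordinate $X$ and $Y$ converge without loss of degree. If in addition $\Theta(0)$ lies on no collision wall, the poles have distinct limits and $m(\eps)$ converges in $\M$. Thus $\Phi:\Phi^{-1}(\U)\to\U$ is proper. As a map of affine varieties, it is therefore \emph{finite}.

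We will follow the behavior of the M\"obius invariant functions
\begin{equation}\label{Pi}
\pi(u_k,v_l)=\frac{d_kc_l}{(u_k-v_l)^2},\qquad\pi(u_k,u_{k'})=\frac{d_kd_{k'}}{(u_k-u_{k'})^2},\qquad
\Pi=\frac{\prod_{k,l}\pi(u_k,v_l)^p}{\prod_{k<k'}\pi(u_k,u_{k'})^q}.
\end{equation}
They are regular and nowhere zero on $\M$.

\subsection{Limits with two components}

Suppose that $P_0\in\LL(\Theta(0))$ is a nodal curve with two rational components $C_1$, $C_2$ of bidegrees $(p_1,q_1)$, $(p_2,q_2)$. It has $g+1$ nodes. The stable limit of a branch converging to $P_0$ consists of the two normalizations, glued above a point $\sigma\in C_1\cap C_2$. We say that the branch \emph{belongs to} $(P_0,\sigma)$.

\begin{lemma}\label{lem:one}
Let $\sigma\in C_1\cap C_2$, and suppose that all other nodes of $P_0$ lie in $\C^2$. Then exactly one branch belongs to $(P_0,\sigma)$, and it is single-valued in $\eps$.
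\end{lemma}

\begin{proof}
For such a branch, each of the other $g$ nodes is a transversal crossing of the images of two disjoint discs in the source. So it persists in $P_\eps$, and Lemma \ref{lem:severi} gives uniqueness. Conversely, Lemma \ref{lem:severi} provides a single-valued branch that keeps these $g$ nodes. If it belonged to some $\sigma'\neq\sigma$, then the irreducible curve $P_\eps$ would have $g+1$ nodes, which is impossible.
\end{proof}

For such a branch the family of sources has the form $w\tilde w=\eta$ with $\eta=\eta(\eps)\to0$. Here $w$ and $\tilde w$ become global coordinates on the normalizations of $C_1$ and $C_2$. A holomorphic function near the node $w=\tilde w=0$ can be written as
\begin{equation}\label{neck}
f_0+f_1(w)+f_2(\tilde w),\qquad f_1(0)=f_2(0)=0,
\end{equation}
with terms that converge as $\eps\to0$. For two poles that stay away from the node, the substitution $\tilde w=\eta/w$ in \eqref{Pi} shows that
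\begin{equation}\label{piorder}
\pi\asymp1\ \text{ if they tend to the same sphere},\qquad\pi\asymp\eta\ \text{ otherwise}.
\end{equation}
We write
\[
\iota=p_1q_2+p_2q_1,\qquad e=p\,\iota-q\,p_1p_2=p_1^2q_2+p_2^2q_1 .
\]
Thus $\iota$ is the intersection number of $C_1$ and $C_2$.

\subsection{Resonance walls}

\begin{proposition}\label{prop:res}
Let the arc cross the wall $R_{I,J}=0$ at a general point, with $\eps=R_{I,J}$. Put $(p_1,q_1)=(|I|,|J|)$ and $(p_2,q_2)=(p-p_1,q-q_1)$. Then exactly $\iota\,N(p_1,q_1)N(p_2,q_2)$ branches do not converge in $\M$. These are single-valued and satisfy $\Pi\asymp\eps^e$.
\end{proposition}

\begin{proof}
A branch fails to converge in $\M$ exactly when $P_0$ is reducible. By \eqref{res} there are then two components, labeled by $(I,J)$ and its complement. The wall is $\Aff_{p_1,q_1}\times\Aff_{p_2,q_2}$, so their data are general and independent. This leaves $N(p_1,q_1)N(p_2,q_2)$ possibilities for $P_0$, all of which lie in $\LL(\Theta(0))$.

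Both components are nodal by Lemma \ref{lem:nodal}, and they do not meet at infinity. Translating $C_1$ only shifts its $a_k$ and $b_l$. So by the transversality of a general translate \cite{Kl}, they meet transversally in $\iota$ smooth points. Lemma \ref{lem:one} gives the number of branches.

Write $X=h_0+h_1(w)+h_2(\tilde w)$ and $Y=f_0+f_1(w)+f_2(\tilde w)$ as in \eqref{neck}. A small circle $|w|=\text{const}$ separates the poles labeled by $(I,J)$ from the others. Hence
\[
\pm\eps=\frac1{2\pi i}\oint Y\,dX=\eta\,\big(h_1'(0)f_2'(0)-h_2'(0)f_1'(0)\big)+O(\eta^2).
\]
The bracket has a nonzero limit by transversality, so $\eta\asymp\eps$. The node separates $\iota$ pairs $(u_k,v_l)$ and $p_1p_2$ pairs $\{u_k,u_{k'}\}$. Now \eqref{piorder} gives $\Pi\asymp\eps^e$.
\end{proof}

\subsection{Collision walls}

\begin{proposition}\label{prop:col}
Let the arc cross the wall $a_1=a_2$ at a general point, with $\eps=a_1-a_2$.
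\begin{enumerate}
\item[\rm(a)] If $P_0$ is irreducible, then $\Pi\asymp1$.
\item[\rm(b)] The other branches correspond bijectively to the following unordered pairs $\{C_1,C_2\}$. Split $\{3,\dots,p\}=I_1\sqcup I_2$ and $\{1,\dots,q\}=J_1\sqcup J_2$. Then $C_j$ is a rational curve of bidegree $(p_j,q_j)=(|I_j|+1,|J_j|)$, whose data are those labeled by $I_j$, $J_j$ together with the point $a_1$ with residue $\rho_j=-R_{I_j,J_j}$. These branches satisfy $\Pi\asymp\eps^{2e}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The functions $X$ and $Y$ converge without loss of degree. Only $u_1$ and $u_2$ can have the same limit. If they do not, the branch converges in $\M$. If they do, put $\delta=u_1-u_2$. The limit of $Y$ has a double pole, so $d_1\asymp d_2\asymp\delta^{-1}$. The numerator of $\Pi$ is then $\asymp\delta^{-2pq}$. The denominator is $\asymp(\delta^{-4}\delta^{-2(p-2)})^q=\delta^{-2pq}$.

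(b) \emph{The limit curves.} By \eqref{res}, every component of $P_0$ passes through $\sigma=(a_1,\infty)$, where $P_0$ meets $y=\infty$ with multiplicity two. So a reducible $P_0$ has two components, each transversal to that line at $\sigma$. They are distinct, since $P_0$ is smooth at $(\infty,b_1)$. The residue theorem shows that they have the stated form. Conversely $\rho_1+\rho_2=r_1+r_2$, so each such pair has its product in $\LL(\Theta(0))$. At a general point of the wall the numbers $\rho_1$, $\rho_2$, $r_1$ are distinct. In particular $\sigma$ is a node, by \eqref{local}.

The data of $C_1$ and $C_2$ are general and independent, apart from the common value $a_1$. So both curves are nodal. We check that they meet transversally at smooth points in $\C^2$. If neither is the line $x=a_1$, move $C_1$ by the group $(x,y)\mapsto(a_1+\lambda(x-a_1),y+h)$. This group is transitive off that line, so \cite{Kl} applies there, and it separates the finitely many points of $C_1$ and $C_2$ on the line. If $C_2$ is the line $x=a_1$, note that for a general point of $\M_{p-1,q}$ the fiber of $X$ through $u_1$ has $q$ distinct points, at which $Y$ takes distinct values.

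Thus $P_0$ is nodal. A branch converging to $P_0$ cannot belong to a point of $\C^2$, since the integral of $Y\,dX$ around the neck would then tend to zero and give a resonance. So it belongs to $\sigma$, and Lemma \ref{lem:one} gives the bijection.

\emph{The order of $\Pi$.} The poles $u_1$, $u_2$ tend to the node and the others do not. Let $(w_j,\tilde w_j)$ be the coordinates of $u_j$, $j=1,2$. As in \eqref{neck} write
\[
1/Y=f_0+f_1(w)+f_2(\tilde w),\qquad X=h_0+h_1(w)+h_2(\tilde w).
\]
Scale $w$ and $\tilde w$ so that $f_j'(0)=1$. Then $h_j'(0)\to\rho_j$ by \eqref{local}. Since $1/Y$ vanishes at $u_1$ and $u_2$,
\[
w_1-w_2\sim\tilde w_2-\tilde w_1=\frac{\eta\,(w_1-w_2)}{w_1w_2}.
\]
Hence $\eta\sim w_1w_2$, $\tilde w_1\sim w_2$ and $\tilde w_2\sim w_1$. It also follows that
\[
\eps=X(u_1)-X(u_2)\sim(\rho_1-\rho_2)(w_1-w_2).
\]
The identity $dX=r_1\,d(1/Y)$ at $u_1$ reads $(\rho_1-r_1+o(1))\,w_1=(\rho_2-r_1+o(1))\,\tilde w_1$. Therefore
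\[
\frac{w_2}{w_1}\to\lambda:=\frac{\rho_1-r_1}{\rho_2-r_1}\in\C\setminus\{0,1\},\qquad w_1\asymp w_2\asymp w_1-w_2\asymp\eps,\qquad\eta\asymp\eps^2 .
\]
At $u_1$ and $u_2$, the derivative of $1/Y$ with respect to either $w$ or $\tilde w$ tends to $1-\lambda$ or to $1-\lambda^{-1}$. So $d_1\asymp d_2\asymp1$ in both coordinates. Consequently $\pi(u_1,u_2)\asymp\eps^{-2}$, while $\pi\asymp1$ for all other pairs that contain $u_1$ or $u_2$.

Among the remaining poles, the node separates $\iota-q$ pairs $(u_k,v_l)$ and $(p_1-1)(p_2-1)$ pairs $\{u_k,u_{k'}\}$. By \eqref{piorder} the order of $\Pi$ is
\[
2p(\iota-q)-q\big(2(p_1-1)(p_2-1)-2\big)=2(p\,\iota-q\,p_1p_2)=2e.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:count}}\label{sec:count}

\subsection{A recurrence}

For an ordered splitting $(p,q)=(p_1,q_1)+(p_2,q_2)$ into nonzero pairs, put
\[
W=\binom p{p_1}\binom q{q_1}N(p_1,q_1)N(p_2,q_2).
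\]
The sums in this subsection run over all such splittings.

\begin{proposition}
For $p,q\geq2$ we have
\begin{equation}\label{rec}
p^2q\,N(p,q)=\sum W\,p_1^2q_2\,(p_1q_2+p_2q_1+p_1p_2).
\end{equation}
\end{proposition}

\begin{proof}
Consider the norm $\mathcal N(\Theta)=\prod_{m\in\Phi^{-1}(\Theta)}\Pi(m)$, a rational function on $\Aff$. Since $\Phi$ is finite over $\U$ and $\Pi^{\pm1}$ is regular, $\mathcal N$ has no zeros or poles in $\U$. So it is a constant times a product of powers of the linear forms that define the walls. The exponent of a wall is the sum of the orders of $\Pi$ over all branches.

Replacing $X$ by $\lambda X$ multiplies $a$, $r$, $s$ by $\lambda$, leaves $b$ fixed, and multiplies $\Pi$ by $\lambda^{p^2q}$. Hence the exponents of the resonance walls and of the walls $a_k=a_{k'}$ add up to $p^2q\,N(p,q)$.

Each resonance wall comes from two pairs $(I,J)$. By Proposition \ref{prop:res} these walls contribute $\frac12\sum W\iota\,e$. By Proposition \ref{prop:col} the walls $a_k=a_{k'}$ contribute
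\[
\binom p2\cdot\frac12\sum\binom{p-2}{p_1-1}\binom q{q_1}N(p_1,q_1)N(p_2,q_2)\cdot2e=\frac12\sum Wp_1p_2\,e .
\]
The total is $\frac12\sum W(\iota+p_1p_2)(p_1^2q_2+p_2^2q_1)$. By the symmetry between the two parts, this is the right-hand side of \eqref{rec}.
\end{proof}

For example, \eqref{rec} gives $8N(2,2)=16+12+12$, in agreement with the degree of \eqref{quintic}.

\subsection{Solution of the recurrence}

Define formal power series $A$, $B$ in $z_1,z_2$ by
\begin{equation}\label{AB}
A=z_1\exp(B+AB),\qquad B=z_2\exp(A+AB).
\end{equation}
The Jacobian matrix of $(\log z_1,\log z_2)$ with respect to $(\log A,\log B)$ is
\[
\begin{pmatrix}1-AB&-B(1+A)\\-A(1+B)&1-AB\end{pmatrix}.
\]
Let $\Delta$ be its determinant, and let $\theta_j=z_j\,\partial/\partial z_j$. Inverting the matrix gives
\begin{equation}\label{theta}
\theta_1A=\frac{A(1-AB)}\Delta,\qquad\theta_2A=\theta_1(AB)=\frac{AB(1+A)}\Delta,\qquad\theta_1B=\theta_2(AB)=\frac{AB(1+B)}\Delta .
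\end{equation}
By the last two identities there is a series $F=\sum E(p,q)\,z_1^pz_2^q/(p!\,q!)$ without constant term such that
\[
\theta_1^2F=A,\qquad\theta_1\theta_2F=AB,\qquad\theta_2^2F=B .
\]
By the first two identities, $\theta_2A=(B+AB)\,\theta_1A+AB\,\theta_2A$. Comparing coefficients in this equation shows that $E$ satisfies the recurrence \eqref{rec}.

Good's form of Lagrange inversion \cite{Good}, applied to \eqref{AB}, says that for every power series $h$,
\[
[z_1^pz_2^q]\,\frac{h(A,B)}\Delta=[A^pB^q]\;h(A,B)\exp\big(qA+pB+(p+q)AB\big).
\]
We take $h=AB(1+A)$ and use \eqref{theta}. For $p,q\geq1$ this gives
\[
\frac{p^2q}{p!\,q!}\,E(p,q)=\sum_j\frac{(p+q)^j}{j!}\,\frac{p^{q-1-j}}{(q-1-j)!}\,\frac{q^{p-1-j}}{(p-1-j)!}\Big(1+\frac{p-1-j}q\Big).
\]
So $E(p,q)$ is given by formula \eqref{D}, and in particular $E(1,q)=E(p,1)=1$. Since $A=z_1$ for $z_2=0$ and $B=z_2$ for $z_1=0$, the numbers $E$ have all the initial values \eqref{init}. By induction on $p+q$ we get $N(p,q)=E(p,q)=D(p,q)$. This proves Theorem \ref{thm:count}. \qed

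\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{sec:galois}

Write $D=D(p,q)$, $K=\C(\Aff)$ and $L=\C(\M)$. By Lemma \ref{lem:bij} and Theorem \ref{thm:count}, $L$ is generated over $K$ by the $\gamma_{k,l}$, and $[L:K]=D$. Put $T=\sum_kr_k$ and
\[
k_0=\C(a,b),\qquad k_1=k_0(r/T,s/T),\qquad\text{so that }K=k_1(T).
\]
Each spanning tree gives by \eqref{tree} an embedding over $K$,
\begin{equation}\label{embed}
L\hookrightarrow k_1((T)).
\end{equation}
Hence $k_0$ and $k_1$ are algebraically closed in $L$.

We use the Bertini--Noether theorem \cite{FJ} in the following form. Let $k$ be the function field of a complex variety $V$, and let $f$ be a separable polynomial over $k(y_1,\dots,y_j)$. Then the Galois group of $f$ over $\bar k(y_1,\dots,y_j)$ is, as a permutation group, the monodromy group of the specialization of $f$ at a general point of $V$.

\subsection{The Galois group}

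\begin{lemma}\label{lem:inertia}
Let $Z\subset\Aff$ be an irreducible hypersurface that is not a collision wall. The monodromy of $\Phi$ around a general point of $Z$ is trivial or a transposition.
\end{lemma}

\begin{proof}
By the finiteness of $\Phi$ over $\U$ and by Proposition \ref{prop:res}, a branch on a transversal disc is single-valued unless it converges to a point of $\mathcal C$. So the monodromy is trivial unless $\Phi(\mathcal C)$ is dense in $Z$.

In that case, the points of $\mathcal C$ above a general $\Theta\in Z$ are general points of $\mathcal C$. At each of them the image $H(m,w_0)$ of $d\Phi$ is the tangent hyperplane of $Z$ at $\Theta$. By Lemma \ref{lem:dual} there is only one such point. Near it $\Phi$ has the form $(\zeta_1,\zeta')\mapsto(\zeta_1^j,\zeta')$ in suitable coordinates, and $j=2$ by Lemma \ref{lem:cusp}.
\end{proof}

\begin{lemma}\label{lem:group}
The extension $L/K$ has Galois group $S_D$, and this remains true over $\bar k_1(T)$.
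\end{lemma}

\begin{proof}
Let $\Gamma\subset S_D$ be the Galois group, and let $\Gamma_j$ be the Galois group over $\bar k_jK$, $j=0,1$. Each $\Gamma_j$ is normal in $\Gamma$. It is transitive because $k_j$ is algebraically closed in $L$.

The group $\Gamma_0$ is the monodromy group when $(r,s)$ varies and $(a,b)$ is general and fixed. The $(r,s)$-space is simply connected, so $\Gamma_0$ is generated by conjugates of the permutations in Lemma \ref{lem:inertia}. A transitive group generated by transpositions is the symmetric group. Hence $\Gamma_0=\Gamma=S_D$.

The group $\Gamma_1$ is the monodromy group along a general line $T\mapsto(a,b,T\hat r,T\hat s)$. The covering of this line is connected. If it were unramified over $T\in\C\setminus\{0\}$, it would be the covering $T^{1/D}$, in contradiction with \eqref{embed}. So it has a branch point in $\C\setminus\{0\}$. There the line crosses a hypersurface as in Lemma \ref{lem:inertia}, transversally and at a general point. Thus the normal subgroup $\Gamma_1$ of $S_D$ contains a transposition, and $\Gamma_1=S_D$.
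\end{proof}

\subsection{The endpoints}

Let $\M'$ be the variety of pairs $(m,w_0)$, where $w_0$ is a critical point of $z=(1-t)X+tY$. For $w_0=\infty$ this is the linear condition $(1-t)\sum c_l+t\sum d_k=0$, so $\M'$ is irreducible. For general $m$, the function $z$ is a general rational function of degree $p+q$. So $\M'$ is finite of degree $2(p+q-1)$ over $\M$. Let $L'=\C(\M')$, and let $\beta=z(w_0)\in L'$ be the critical value.

\begin{lemma}\label{lem:end}
We have $L'=K(\beta)$, and $k_1$ is algebraically closed in $L'$.
\end{lemma}

\begin{proof}
At a general point of $\M'$ we have $(1-t)\,dX=-t\,dY\neq0$ at $w_0$. Therefore
\[
\delta\beta=(1-t)\,\delta X(w_0)+t\,\delta Y(w_0)=t\,\frac{\omega}{dX}(w_0).
\]
So the differential of $\beta$, as a local function of $\Theta$, has kernel $H(m,w_0)$. By Lemma \ref{lem:dual}, different points of $\M'$ above a general $\Theta$ give different germs of $\beta$. Hence $L'=K(\beta)$.

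Take a solution \eqref{tree} and an edge $(a_k,b_l)$ of its tree. Then $\gamma_{k,l}=\hat\gamma T+O(T^2)$ with $\hat\gamma\in k_1\setminus\{0\}$. Substitute
\[
T=\frac{\tau^2}{t(1-t)\hat\gamma},\qquad x=a_k+\frac{\tau\hat x}{1-t},\qquad y=b_l+\frac{\tau\hat y}t .
\]
The curve becomes $\hat x\hat y=1+O(\tau)$, with coefficients in $k_1[[\tau]]$, and $z$ becomes a constant plus $\tau(\hat x+\hat y)$. For $\tau=0$, the function $\hat x+\hat y$ on the curve has a nondegenerate critical point at $\hat x=\hat y=1$. By Hensel's lemma it lifts to $k_1[[\tau]]$. So $L'$ embeds in $k_1((\tau))$ over $k_1$, and the second claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Under the embedding \eqref{embed} for a tree $G'$, the term of order $T$ in $\gamma_{k,l}$ is $\gamma^{G'}_{k,l}$. It is nonzero exactly when $(a_k,b_l)$ is an edge of $G'$. As $p,q\geq2$, some spanning trees contain this edge and some do not. So $\gamma_{k,l}\notin K$. Likewise $\kappa\notin K$, because its leading term $\sum\gamma^{G'}_{k,l}a_kb_l$ determines $G'$. By \eqref{m1} and \eqref{m2}, the variance is $2t(1-t)\kappa/T$ plus an element of $K$.

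Since $S_{D-1}$ is a maximal subgroup of $S_D$, there is no field strictly between $K$ and $L$. So each of these functions generates $L$. By Lemma \ref{lem:group}, its minimal polynomial has degree $D$ and Galois group $S_D$ over $\bar k_1(T)$. By Lemma \ref{lem:end}, the minimal polynomial of $\beta$ has degree $2(p+q-1)D$ and stays irreducible over $\bar k_1(T)$. Its Galois group over that field maps onto $S_D$, because $L\subset L'$.

By the Bertini--Noether theorem, these properties persist over $\C(T)$ when $(a,b,r/T,s/T)$ is specialized to a general point. Since $G$ is a spanning tree, the map from $(t_{k,l})$ to $(r/T,s/T)$ is the restriction of a linear isomorphism. So they persist for generic parameters.

Finally, these minimal polynomials have regular coefficients on $\U$, and they vanish identically on the parts of $\M$ and $\M'$ above $\U$. For generic parameters and $0<T<T^*$, the pair \eqref{XY} is a point of $\M$ above $\U$. The endpoints $\alpha_i$, $\beta_i$ are the critical values of $z$ on $\mathcal R$. Hence the functions in the theorem satisfy the specialized equations. \qed

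\subsection{Proof of Corollary \ref{cor}}

An algebraic function that is representable by quadratures has a solvable monodromy group \cite{Kho}. Since $D\geq5$, the groups in Theorem \ref{thm:main} are not solvable. This proves the first statement of (a).

The positions of the paths at time $t$ are distributed as the eigenvalues of
\[
(1-t)\mathsf A_n+t\,U\mathsf B_nU^*+\sqrt{Tt(1-t)}\,\mathsf G_n .
\]
Here $U$ has density proportional to the integrand of $I_n(1/T)$, and $\mathsf G_n$ is an independent GUE matrix with $\mathbb E\Tr\mathsf G_n^2=n$, see \cite[Section 2.1]{BGH}. We have $\frac1n\mathbb E\Tr(\mathsf A_nU\mathsf B_nU^*)=I_n'(1/T)$. The fourth moments of the mean eigenvalue distributions are bounded, so their second moments converge to that of $\mu$. Comparison with \eqref{m2} gives $I_n'(1/T)\to\kappa/T$. The $I_n$ are convex, so $I'(1/T)=\kappa/T$ wherever $I$ is differentiable. A representation of $I(1/T)$ by quadratures would thus give one for $\kappa$. This completes (a).

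For rational parameters, the equation for the variance has coefficients in $\Q(T)$. Its Galois group over $\Q(T)$ contains the one over $\C(T)$, so it is $S_D$. Part (b) now follows from Hilbert's irreducibility theorem \cite{FJ} in the variable $M=1/T$. \qed

\end{document}
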